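\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\RR{\mathcal{R}}
\def\UU{\mathcal{U}}
\def\erre{\mathbb{R}}
\def\ESC{\mathcal{ESC}}
\def\PQM{\mathtt{PQM}}
\def\SAR{\mathtt{SAR}}
\DeclareMathOperator{\med}{med}

\title{Facility Location with Aleatory Agents:\\ a Counting Proof for Phantom Quantile Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Facility Location Problem with Aleatory Agents, one facility on the line serves $n_r$ agents who report their positions and $n_u$ agents drawn from an absolutely continuous distribution $\mu$ with finite mean. The designer sees only some quantiles of $\mu$. The main theorem of Auricchio and Zhang gives the exact strong approximation ratio (SAR) of the best Phantom Quantile Mechanism built from a given set of quantiles. We give a short, self-contained proof. For the upper bound, we count the points on each side of the output and apply the triangle inequality, without locating the optimum or deforming the instance. One two-cluster example gives the matching lower bound. The argument covers every Phantom Quantile Mechanism and both parities of $n_r+n_u$. As a by-product, we determine the least SAR of a deterministic truthful mechanism that sees only the median of $\mu$.
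\end{abstract}

\noindent\textbf{Keywords.} Facility Location, Mechanism Design, Phantom Mechanisms, Quantiles

\section{Introduction}

The Facility Location Problem (FLP) asks where to build a facility so that its users travel as little as possible. When positions are private, the rule that selects the site should also be \textit{truthful}: no user should gain from a false report. On the line, the median of the reports is truthful and minimizes the total distance.

Many users of a public facility, however, are never consulted. Auricchio and Zhang \cite{AZ24} model this through the Facility Location Problem with Aleatory Agents (FLPAA). Out of $n$ users, only $n_r=\lambda n$ submit a report. The other $n_u$ are samples of a distribution $\mu$, of which the designer learns $k$ quantiles. A \textit{Phantom Quantile Mechanism} (PQM) represents each missing user by one of these quantiles and returns the median of the resulting $n$ points. Its \textit{strong approximation ratio} (SAR) is the worst ratio between its expected cost and the optimal one, over all reports and all $\mu$.

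\paragraph*{Our Contribution and Technique Overview.}

We reprove the main theorem of that paper, \cite[Theorem 9]{AZ24}, under its standing assumptions: there is one facility on the line, and $\mu$ is absolutely continuous with finite mean. Given quantile levels $\vec q\in[0,1]^k$, the theorem says that the best PQM using these levels is induced by a vector $L(\vec q)$, the \textit{lift} of $\vec q$, and that
\[
\SAR(\PQM_{L(\vec q)})=1+\frac{4(1-\lambda)\Delta}{1-2(1-\lambda)\Delta}.
\]
Here $\Delta$ is the largest error made in rounding certain ideal levels to entries of $\vec q$. When $n_u>n_r+1$, the definition of the lift in \cite{AZ24} supplies too few coordinates. We fill in the missing ones, and they do not affect the SAR.

The original proof searches for the worst instance. It reduces to the case in which both the optimum and the output are quantiles, relocates agents and probability mass in several rounds, and passes to a limit. These steps draw on a characterization of the optimal solutions and on the analysis of the median information case, which draws in turn on two other cases.

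Our upper bound is proved directly on an arbitrary instance. Regard the users as a total mass $n$ on the line.
\begin{enumerate}
\item The rank of the output shows that mass at least $m=\frac n2-n_u\Delta$ lies on each side of it.
\item Any point with this property costs at most $\frac nm-1$ times as much as any other point.
\end{enumerate}
An instance with two clusters shows that the bound is exact. Since the formula then holds for \textit{every} PQM, the optimality of the lift is immediate. No result of \cite{AZ24} is used, and even $n$, for which that paper omits the details, needs no separate treatment.

The special cases now come after the main theorem, and Table~\ref{tab:results} collects them. One of them goes beyond \cite{AZ24}. Phantoms at $\pm\infty$ require no query, and using them closes the gap left there in the median information case. We do not treat two facilities, nor lower bounds for arbitrary truthful mechanisms with $k\ge2$ (see Remark~\ref{rem:eleven}).

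\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Class of mechanisms & Value of $m$ & Result\\
\midrule
Truthful, no information on $\mu$ & $\lceil n_r/2\rceil$ & Theorem~\ref{thm:zero}\\[2pt]
Truthful, median of $\mu$ only & $\min_{a\in\{0,\dots,n_r\}}\max\{a,\,n-a-n_u/2\}$ & Theorem~\ref{thm:median}\\[2pt]
PQMs with at most $k\ge1$ distinct levels & $(n+1-\lceil r/k\rceil)/2$ & Corollary~\ref{cor:k}\\
\bottomrule
\end{tabular}
\caption{The least SAR in each class is exactly $\frac nm-1$. Mechanisms are deterministic, $n_r,n_u\ge1$, and $r$ is the number of relevant indices, defined in \eqref{eq:relevant}.}
\label{tab:results}
\end{table}

\paragraph*{Related Works.}

Medians with phantom points are due to Moulin \cite{Mou80}, and the study of approximation ratios for the truthful FLP was started by Procaccia and Tennenholtz \cite{PT13}. The model, the main theorem, and the use of two clusters as extremal instances all come from \cite{AZ24}. We know of no other proof of that theorem.

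The fact that an approximate median has approximately optimal cost is standard, and we claim no novelty for Lemma~\ref{lem:median}. The same kind of triangle-inequality estimate is common in metric voting \cite{ABEPS18}. The closest statement is due to Barak, Gupta, and Talgam-Cohen \cite[Corollary 4]{BGT24}: if a fraction $\delta<\frac12$ of a finite data set is corrupted, the median of the corrupted set is a $(1+\frac{4\delta}{1-2\delta})$-approximation. Gruszecki and Anshelevich \cite{GA26} obtain the same expression as a bound on the price of anarchy when a fraction $\delta$ of the agents can lie. Neither statement concerns quantile information, and in our setting the count in Step~1 supplies $\delta=(1-\lambda)\Delta$. That count is a relative of Niederreiter's formula $\frac1{2N}+\max_j|w_j-\frac{2j-1}{2N}|$ for the star discrepancy of $N$ sorted points of $[0,1]$ \cite[Chapter 2]{KN74}.

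\section{Setting Statement}

Fix integers $n_r,n_u\ge1$, and put $n=n_r+n_u$, $\lambda=n_r/n$, and $h=\lceil n/2\rceil$. An instance consists of reports $\vec x\in\erre^{n_r}$ and a probability measure $\mu$ on $\erre$ with c.d.f.\ $F_\mu$. We merge them into a measure $\nu$ of total mass $n$, so that the \textit{ex-ante social cost} of a location $y$ is
\[
\ESC(y)=\int_\erre|t-y|\,d\nu(t),\qquad\text{where}\quad \nu=\sum_{i=1}^{n_r}\delta_{x_i}+n_u\mu .
\]
We write $\med$ for the $\lceil N/2\rceil$-th smallest entry of a list of length $N$, and $\UU_I$ for the uniform distribution on an interval $I$.

\paragraph*{Basic Assumptions.}

As in \cite{AZ24}, $\mu$ is absolutely continuous and has finite first moment. The quantile of level $w\in[0,1]$ is a point $F_\mu^{[-1]}(w)\in[-\infty,+\infty]$ at which $F_\mu$ equals $w$. If there are several such points, any rule depending only on $\mu$ and $w$ may select one, for instance the pseudo-inverse. A location at $\pm\infty$ has infinite cost.

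\subsection{Nearly Optimal Solutions of the FLPAA}

Our upper bounds use only the following fact about the cost.

\begin{lemma}\label{lem:median}
Let $0<m\le\frac n2$. If $\nu((-\infty,y])\ge m$ and $\nu([y,+\infty))\ge m$, then $\ESC(y)\le(\frac nm-1)\,\ESC(z)$ for every $z\in\erre$.
\end{lemma}

\begin{proof}
The hypothesis forces $y$ to be finite. Let $d=|y-z|$. The closed half-line that starts at $y$ and points away from $z$ has mass at least $m$, and on it $|t-z|=|t-y|+d$. Hence $\ESC(z)\ge md$. Everywhere else $|t-y|\le|t-z|+d$, so
\[
\ESC(y)-\ESC(z)\le(n-m)d-md\le\frac{n-2m}{m}\,\ESC(z).\qedhere
\]
\end{proof}

\subsection{Phantom Quantile Mechanisms}

A mechanism $M$ deterministically maps the reports and the available quantiles to a location. It is \textit{truthful} if no reporting agent can bring the output closer to its position by changing its report. Its strong approximation ratio $\SAR(M)$ is the supremum, over all instances, of the cost of its output divided by $\min_z\ESC(z)$.

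\begin{definition}
For $\vec w\in[0,1]^{n_u}$, let $\PQM_{\vec w}(\vec x)=\med(\vec x,\vec f)$, where the points $f_j=F_\mu^{[-1]}(w_j)$ are called phantoms. The order of the phantoms is immaterial, so we always sort $\vec w$, and hence $\vec f$, in non-decreasing order.
\end{definition}

Once the other entries are fixed, the median is the projection of $x_i$ onto a fixed interval, so every PQM is truthful. We define the \textit{ideal levels}, the \textit{relevant indices}, and the \textit{error} of $\vec w$ by
\begin{equation}\label{eq:relevant}
\tau_j=\frac{n/2-(h-j)}{n_u},\qquad
\RR=\{j\in[n_u]:0\le h-j\le n_r\},\qquad
\Delta(\vec w)=\max_{j\in\RR}|w_j-\tau_j| .
\end{equation}
Thus $\tau_j=\frac{2j-1}{2n_u}$ for odd $n$, and $\tau_j=\frac j{n_u}$ for even $n$. The set $\RR$ is nonempty, since it contains $\min\{h,n_u\}$.

\begin{definition}
The lift of $\vec q\in[0,1]^k$ is the vector $L(\vec q)\in[0,1]^{n_u}$ whose $j$-th coordinate is the entry of $\vec q$ nearest to $\tau_j$, with ties going to the smaller entry.
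\end{definition}

\begin{remark}
These notions agree with those of \cite{AZ24}. There, $j$ is called relevant if $F_\mu^{[-1]}(\tau_j)$ is optimal, that is, a median of $\nu$, in some instance. This requires $n_u\tau_j\le\frac n2$ and $n_u(1-\tau_j)\le\frac n2$, which are the two inequalities defining $\RR$. Conversely, for $j\in\RR$, take $\mu=\UU_{[0,1]}$, with $h-j$ reports at $0$ and the others at $2$. Then $\tau_j$ is the least median of $\nu$.

The lift in \cite{AZ24} lists the nearest entries only for $j\in\RR$, which gives too few coordinates when $\RR\ne[n_u]$. We apply the same rule to the remaining indices. By Theorem~\ref{thm:main}, any choice of those coordinates that keeps the vector sorted gives the same SAR.
\end{remark}

\section{The Strong Approximation Ratio of a PQM}

\begin{theorem}\label{thm:main}
For every sorted $\vec w\in[0,1]^{n_u}$,
\begin{equation}\label{eq:main}
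\SAR(\PQM_{\vec w})=1+\frac{4(1-\lambda)\Delta(\vec w)}{1-2(1-\lambda)\Delta(\vec w)},
\end{equation}
where a zero denominator means $+\infty$. For every $\vec q\in[0,1]^k$, this formula applies to $L(\vec q)$, and $\SAR(\PQM_{L(\vec q)})\le\SAR(\PQM_{\vec w})$ whenever all entries of $\vec w$ are entries of $\vec q$.
\end{theorem}

\begin{proof}
Let $D=n_u\Delta(\vec w)$, so that the right-hand side of \eqref{eq:main} is $(\frac n2+D)/(\frac n2-D)$. By \eqref{eq:relevant},
\begin{equation}\label{eq:D}
D=\max_{j\in\RR}\Big|(h-j)+n_uw_j-\frac n2\Big|\le\frac n2 .
\end{equation}
Let $y$ denote the output, which is the $h$-th smallest entry of $(\vec x,\vec f)$.

\medskip
\textbf{Upper bound.} Assume $D<\frac n2$, since otherwise there is nothing to prove, and take any instance.

Write the number of reports in $(-\infty,y]$ as $h-j$. If $j\le0$, these reports alone have mass at least $\frac n2$. Otherwise at least $j$ phantoms are $\le y$, so $j\in\RR$ and $f_j\le y$. Then \eqref{eq:D} gives
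\[
\nu((-\infty,y])\ge(h-j)+n_uw_j\ge\frac n2-D .
\]
Next, write the number of reports in $(-\infty,y)$ as $h-l$. Fewer than $l$ phantoms are $<y$, and in particular $l\ge1$. If $l>n_u$, then $\nu((-\infty,y))\le h-l+n_u\le h-1\le\frac n2$. Otherwise $l\in\RR$ and $f_l\ge y$, so
\[
\nu((-\infty,y))\le(h-l)+n_uw_l\le\frac n2+D .
\]
In all cases Lemma~\ref{lem:median} applies with $m=\frac n2-D$, and it gives the desired bound.

\medskip
\textbf{Lower bound.} Assume $D>0$, since the SAR is always at least $1$. Choose $j\in\RR$ attaining $\Delta(\vec w)$, and a number $p$ strictly between $w_j$ and $\tau_j$. Put $h-j$ reports at $0$ and the others at $1$, and let
\[
\mu=p\,\UU_{[-\epsilon,0]}+(1-p)\,\UU_{[1,1+\epsilon]} .
\]
The left cluster $[-\epsilon,0]$ has $\nu$-mass $(h-j)+n_up=\frac n2+n_u(p-\tau_j)$, and the right cluster $[1,1+\epsilon]$ has the rest.
\begin{itemize}
\item If $w_j<p<\tau_j$, the right cluster is heavier. As $f_j<0$, at least $h$ entries are $\le0$, so $y\le0$.
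\item If $\tau_j<p<w_j$, the left cluster is heavier. As $f_j>1$, fewer than $h$ entries are $<1$, so $y\ge1$.
\end{itemize}
Either way, $y$ is at distance at least $1$ from a cluster of mass $\frac n2+d$, where $d=n_u|p-\tau_j|$. So $\ESC(y)\ge\frac n2+d$, whereas the inner endpoint of that cluster costs at most $\frac n2-d+n\epsilon$. Letting $\epsilon\to0$ and then $p\to w_j$, so that $d\to D$, proves \eqref{eq:main}.

\medskip
\textbf{The lift.} Rounding to the nearest entry of $\vec q$ preserves order, so $L(\vec q)$ is sorted. If every $w_j$ is an entry of $\vec q$, then $|L(\vec q)_j-\tau_j|\le|w_j-\tau_j|$ for all $j$. Hence $\Delta(L(\vec q))\le\Delta(\vec w)$, and \eqref{eq:main} is increasing in $\Delta$.
\end{proof}

\section{Consequences for Different Levels of Information}

The proof of the main theorem is complete. We now revisit the four information settings of \cite{AZ24}. The two statements about arbitrary truthful mechanisms are proved in the appendix.

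\subsection{Zero Information Case}

Lemma~\ref{lem:median} also applies to the median of the reports. Together with a lower bound, it yields \cite[Theorems 4 and 5]{AZ24}.

\begin{theorem}\label{thm:zero}
The least SAR of a deterministic truthful mechanism with no information on $\mu$ is $\frac{n}{\lceil n_r/2\rceil}-1$. It is attained by $\vec x\mapsto\med(\vec x)$.
\end{theorem}

\subsection{\texorpdfstring{$n_u$}{nu}-Quantile Information Case}

The vector $\vec\tau=(\tau_1,\dots,\tau_{n_u})$ has error $0$. Hence $\SAR(\PQM_{\vec\tau})=1$, which is \cite[Theorem 6]{AZ24}.

\subsection{Median Information Case}

For odd $n$, the set $\RR$ consists of $r=\min\{n_u,n_r+1\}$ consecutive integers centered at $\frac{n_u+1}2$. The vector $\vec w=(\frac12,\dots,\frac12)$ therefore has error $\frac{r-1}{2n_u}$, and \eqref{eq:main} gives the ratio in \cite[Theorem 7]{AZ24}:
\[
\SAR(\PQM_{\vec w})=\frac{n+r-1}{n-r+1}=
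\begin{cases}
\frac{2}{\lambda+1/n}-1&\text{if }\lambda>\frac12,\\[3pt]
1+\frac{2\lambda}{1-\lambda}&\text{if }\lambda<\frac12.
\end{cases}
\]
The same information can be used better. If the quantiles of levels $0$ and $1$ are taken to be $-\infty$ and $+\infty$, then $\PQM_{L(0,1/2,1)}$ queries only the median.

\begin{theorem}\label{thm:median}
For either parity of $n$, the least SAR of a deterministic truthful mechanism that sees only the median of $\mu$ is $\frac nm-1$, where
\[
m=\min_{a\in\{0,\dots,n_r\}}\max\Big\{a,\;n-a-\frac{n_u}2\Big\}.
\]
It is attained by $\PQM_{L(0,1/2,1)}$, with the levels $0$ and $1$ read as $-\infty$ and $+\infty$.
\end{theorem}

If $\lambda\le\frac13$, then $m=\frac{n_u}2$ and the ratio is $1+\frac{2\lambda}{1-\lambda}$. If $\lambda\ge\frac13$, then $m$ is within $\frac12$ of $\frac{n+n_r}4$, so the ratio is $\frac4{1+\lambda}-1+O(\frac1n)$. The asymptotic lower bound of \cite[Theorem 8]{AZ24} is therefore tight. As $n\to\infty$ and $\lambda\to\frac12$, the guarantee improves from $3$ to $\frac53$.

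\subsection{\texorpdfstring{$k$}{k}-Quantile Information Case}

Finally, we select the best $k$ levels, using the partition into blocks from \cite[Theorem 10]{AZ24}.

\begin{corollary}\label{cor:k}
Let $k\ge1$, $r=|\RR|$, and $s=\lceil r/k\rceil$. The least SAR of a PQM with at most $k$ distinct levels is $\frac{n+s-1}{n-s+1}$.
\end{corollary}

\begin{proof}
Some level is used at $s$ or more relevant indices. Their ideal levels span an interval of length at least $\frac{s-1}{n_u}$, so $\Delta\ge\frac{s-1}{2n_u}$. To attain this value, split $\RR$ into at most $k$ blocks of at most $s$ consecutive indices, take the midpoint of the ideal levels of each block, and lift. Now apply \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:eleven}
The lower bound for arbitrary truthful mechanisms in \cite[Theorem 11]{AZ24} cannot hold as printed. For $n_r=7$, $n_u=6$, and $\vec q=(\frac16,\frac12,\frac56)$, it asserts that every SAR is at least $\frac73$. But $\Delta(L(\vec q))=\frac1{12}$, so the truthful mechanism $\PQM_{L(\vec q)}$ has SAR $\frac76$.
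\end{remark}

\section{Conclusion and Future Works}

The SAR of a Phantom Quantile Mechanism is determined by how much mass it is guaranteed to leave on each side of its output, and this amount can be read from the rank of the output. This gives a direct proof of the main theorem of \cite{AZ24} and an optimal deterministic mechanism for the median information case. We leave open the best SAR of arbitrary truthful mechanisms with $2\le k<|\RR|$ quantiles, and whether a similar count simplifies the analysis for two facilities.

\appendix

\section{Missing Proofs}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. The lower bounds use the instances of \cite[Theorems 5 and 8]{AZ24}, which we treat together.

\begin{proof}[Proof of Theorems~\ref{thm:zero} and~\ref{thm:median}]
\textbf{Lower bounds.} Let $M$ be truthful. If $M$ has no information, set $\theta=1$. If it sees the median, set $\theta=\frac12$ and announce the median $0$. For $a\in\{0,\dots,n_r\}$, put $a$ reports at $-1$ and the others at $0$, and let $y$ be the output.

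Suppose $y\ne0$. Move the $a$ agents to $y$, one at a time. The output stays at $y$, since an agent located at $y$ could otherwise gain by submitting its previous report. Take $\mu=\UU_{[-\epsilon,\epsilon]}$. As $\epsilon\to0$, we have $\ESC(y)\to(n-a)|y|$ and $\ESC(0)\to a|y|$.

Suppose $y=0$. Keep the reports and take
\[
\mu=(\theta-\epsilon)\,\UU_{[-1-\epsilon,-1]}+\epsilon\,\UU_{[-\epsilon,0]}+(1-\theta)\,\UU_{[0,\epsilon]},
\]
whose unique median is $0$ when $\theta=\frac12$. As $\epsilon\to0$, we have $\ESC(0)\to a+\theta n_u$ and $\ESC(-1)\to n-a-\theta n_u$.

In both cases,
\[
\SAR(M)\ge\frac{n}{\max\{a,\;n-a-\theta n_u\}}-1 .
\]
The minimum of the denominator over $a$ is $\lceil n_r/2\rceil$ for $\theta=1$, and it is the number $m$ of Theorem~\ref{thm:median} for $\theta=\frac12$.

\medskip
\textbf{Upper bound with no information.} The median of the reports is truthful, for the same reason as a PQM. At least $\lceil n_r/2\rceil$ reports lie weakly on each side of it, and $\lceil n_r/2\rceil\le\frac n2$. Apply Lemma~\ref{lem:median}.

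\medskip
\textbf{Upper bound with the median.} Let $\vec w=L(0,\frac12,1)$. Fix $j\in\RR$ and put $a=h-j$, so that $a\le\frac n2\le a+n_u$. By the definition of the lift, $a+n_uw_j$ is the number closest to $\frac n2$ among $a$, $a+\frac{n_u}2$, and $a+n_u$.

If $a+\frac{n_u}2\ge\frac n2$, the inequality $m\le\max\{a,\,n-a-\frac{n_u}2\}$ gives
\[
m\le a\le\tfrac n2\qquad\text{or}\qquad\tfrac n2\le a+\tfrac{n_u}2\le n-m .
\]
Otherwise, the same inequality with $n_r-a$ in place of $a$ gives
\[
\tfrac n2\le a+n_u\le n-m\qquad\text{or}\qquad m\le a+\tfrac{n_u}2\le\tfrac n2 .
\]
In every case $|a+n_uw_j-\frac n2|\le\frac n2-m$. Thus $D\le\frac n2-m$ in \eqref{eq:D}, and Theorem~\ref{thm:main} yields $\SAR(\PQM_{\vec w})\le\frac nm-1$.
\end{proof}

\end{document}
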